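\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newenvironment{sketch}{\begin{proof}[Proof sketch]}{\end{proof}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\SW}{\mathrm{SW}}
\def\arraystretch{1.3}

\title{The Price of Anarchy of GSP with\\ General Click-Through-Rates and Correlated Values}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When click-through-rates are not separable, the generalized second price (GSP) auction can still be run as a sequence of second price auctions, one per slot. Cavallo and Wilkens showed that with two slots and no overbidding, its pure equilibria lose at most a factor 2 in welfare. With many slots and uncertain values, the known bounds on this factor are 2 and 4. We study how far the guarantee extends when values may be correlated, still assuming no overbidding. In their setting, where all advertisers rank the slots alike, we construct a pure Bayes-Nash equilibrium that loses more than a factor $2.06$, and we lower the upper bound to $9/4$. For arbitrary nonnegative click-through-rates, with the slot carrying the highest score sold first, we find the exact price of anarchy of coarse equilibria (joint distributions of values and bids under which no bidder has regret). It is $1+1/T=2.3020\ldots$, where $T\in(0,1)$ solves $2(1-T)=e^{-T}$. Bayes-Nash equilibria in that setting can already lose a factor $2.188$.
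\end{abstract}

\section{Introduction}

Most of the theory of sponsored search assumes that the probability of a click is the product of a term for the slot and a term for the ad. \citet{cw} asked what remains without this separability assumption. Their version of GSP takes one per-click bid from each advertiser and sells the slots one at a time, from best to worst, each by a second price auction. Among other things, they proved that with two slots every pure equilibrium without overbidding attains half of the optimal welfare, and that this is tight.

It is tempting to think that 2 is the right factor in general. The auction builds a greedy matching, and a greedy matching on true values attains half of the optimum with any number of slots. Yet once bidders are uncertain about their competitors, the known guarantee for this auction is a factor 4 \citep{st,ecls}.

In this paper we show that the worst case is strictly greater than 2, though not by much. Our lower bounds rest on the fact that a single bid cannot be aimed at a particular slot. A bidder who raises his bid to secure a cheap slot may be handed an equally good but expensive one instead. A small set of slots with finely spaced prices, which we call a \emph{ladder}, can thus make a large population of bidders pay nearly their own bids when they deviate, while they pay almost nothing in equilibrium. Our upper bounds rest on the limit of this effect: a winner who lowers his bid keeps his slot as long as he stays above its price.

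We consider two settings. In the first we remove the one structural assumption that \citet{cw} retain, namely that all advertisers rank the slots in the same order. ``Best to worst'' then has no meaning, and we sell next whichever slot carries the highest remaining score. Here we determine the price of anarchy of coarse equilibria exactly. The second setting is theirs, with ordered slots, and in it our auction coincides with theirs. Here we narrow the range from $[2,4]$ to $[2.06,\,2.25]$, but we do not close it. Table~\ref{tab:results} collects the results. All of our lower bounds use correlated values, many slots, and some click-through-rates equal to zero.

\begin{table}[h]\centering
\begin{tabular}{l|c|c}
 & Bayes-Nash equilibria & coarse equilibria\\ \hline
ordered slots, previously known & $[2,\ 4]$ & $[2,\ 4]$\\
ordered slots (Section \ref{sec:ord}) & $[2.06,\ 2.25]$ & $[2.06,\ 2.25]$\\
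arbitrary rates (Section \ref{sec:arb}) & $[2.188,\ 2.303]$ & exactly $2.3020\ldots$
\end{tabular}
\caption{\label{tab:results} Price of anarchy with correlated values and no overbidding. Coarse equilibria (Definition~\ref{def:eq}) allow a bid to be correlated with other bidders' values, and the exact lower bound uses this freedom.}
\end{table}

\subsection{Related work}

The equilibrium analysis of GSP begins with \citet{eos} and \citet{varian}. For separable click-through-rates, \citet{lpl} bounded the price of anarchy with correlated values by about $3.16$. \citet{ckk} improved this to $2.927$, and proved a bound of $2.310$ for coarse correlated equilibria under complete information. Our bound of $9/4$ is below these even though it does not assume separability.

The closest work on the non-separable model, after \citet{cw}, is by \citet{st} and \citet{ecls}. The former obtain a factor 4 for a greedy second price position auction as an application of smooth mechanisms. The latter study several auction formats for ads with different discount curves, and place the price of anarchy of greedy allocation with GSP prices between 2 and 4. \citet{lb} study greedy allocation more generally, under first and critical prices.

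We borrow several ideas. Deviations that depend only on a bidder's own value are the basis of the semi-smoothness method of \citet{lpl} and \citet{ckk}. Shading by a random factor $\theta$ with density proportional to $1/(1-\theta)$ is standard in that literature (see also \citealp{st}). Treating the top slot separately, and using revenue to pay for the other slots, follows \citet{ckk}. What we add is an account of the extra utility that a \emph{winner} retains under such a deviation.

Our examples use distributions of competing bids that make a first price bidder indifferent, as in \citet{syr} and \citet{ckst}. Auxiliary ``grid'' bidders also appear in the examples of \citet{kst}, which concern liquid welfare under budgets. The constant $2.188$ arises in a different auction, the uniform price auction, in \citet{bmtt}.

\section{Preliminaries}\label{sec:pre}

There are finitely many bidders and slots. Bidder $i$ has value $v_i\ge0$ per click and a public click-through-rate $\alpha_{i,j}\in[0,1]$ in slot $j$. We write $v_{i,j}=\alpha_{i,j}v_i$. The slots are \emph{ordered} if $\alpha_{i,1}\ge\alpha_{i,2}\ge\cdots$ for every $i$.

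\begin{definition}[Iterated second price auction, highest score first]
Each bidder $i$ submits a bid $b_i\ge 0$, and his \emph{score} in slot $j$ is $\alpha_{i,j}b_i$. The following steps repeat until the bidders or the slots run out.
\begin{enumerate}[itemsep=0pt]
\item Choose the remaining bidder and unsold slot with the highest score. Ties go to the lowest-numbered slot, and then follow a fixed priority order on bidders.
\item That bidder wins that slot and leaves. He pays, per impression, the highest score of any other remaining bidder in that slot, or $0$ if there is none.
\end{enumerate}
\end{definition}

With ordered slots the lowest-numbered unsold slot always carries the highest score, so this is the best-to-worst auction of \citet{cw}. All of our results hold for every priority order.

Let $W_j$ be the winning score of slot $j$ and $p_j$ its price, both $0$ if it is unsold. If $i$ wins $j$ his utility $u_i$ is $v_{i,j}-p_j$, and a loser's utility is $0$. Welfare is $\SW=\sum_iu_i+\sum_jp_j$, and $\OPT$ is the largest welfare of any matching of bidders to slots. As in \citet{cw}, we assume throughout that nobody overbids in equilibrium, so that $\sum_jW_j\le\SW$.

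\begin{definition}[Equilibria]\label{def:eq}
A joint distribution of values and bids, with $b_i\le v_i$ for all $i$ and $0<\E[\OPT]<\infty$, is a \emph{coarse equilibrium} if
\[ \E[u_i(b)]\ \ge\ \E[u_i(g(v_i),b_{-i})] \]
for every bidder $i$ and every bidding function $g\ge0$. It is a \emph{Bayes-Nash equilibrium} if, in addition, each $b_i$ depends only on $v_i$ and on independent private randomness. The \emph{price of anarchy} of a class of equilibria is the supremum of $\E[\OPT]/\E[\SW]$ over that class, with any number of bidders and slots.
\end{definition}

Coarse equilibria model regret-free play in a changing market. Suppose the auction is repeated while values vary arbitrarily from round to round, and no bidder would have done better with a fixed bidding function. Then the empirical distribution of play is a coarse equilibrium.

Our first lemma describes what a bidder can obtain by deviating. Its proof is in the Appendix.

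\begin{lemma}\label{lem:dev}
Fix values, bids $b\le v$, and a bidder $i$. Let $W_j^{-i}$ be the winning score of slot $j$ when $i$ is removed, and let $U_i(\theta)=u_i(\theta v_i,b_{-i})$ for $\theta\in[0,1]$.
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item $W_j^{-i}\le W_j$ for every $j$.
\item If some bid wins slot $j$ for $i$, he pays at least $W_j^{-i}$ and at most his own score. With ordered slots he pays exactly $W_j^{-i}$, and he is served no later than the first slot $k$ in which his score exceeds $W_k^{-i}$.
\item $U_i(\theta)\ge0$. If $\theta v_{i,j}>W_j$, then $U_i(\theta)\ge(1-\theta)v_{i,j}$.
\item If $i$ wins slot $s$ under $b$ and $p_s<\theta v_{i,s}\le W_s$, then $U_i(\theta)\ge v_{i,s}-p_s$.
\end{enumerate}
\end{lemma}

\section{Arbitrary click-through-rates}\label{sec:arb}

Let $T=0.76803\ldots$ be the unique solution in $(0,1)$ of $2(1-T)=e^{-T}$.

\begin{theorem}[Exact price of anarchy]\label{the:exact}
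With arbitrary click-through-rates and no overbidding, the price of anarchy of coarse equilibria is exactly $1+1/T=2.3020\ldots$.
\end{theorem}

We prove the upper bound in Section~\ref{sec:upper} and the lower bound in Section~\ref{sec:lower}.

\subsection{A welfare guarantee}\label{sec:upper}

Each bidder will compare his equilibrium utility with that of bidding $\theta v_i$, where $\theta$ is weighted by a measure $\nu$. The next lemma says which measures work. It is stated so that it also serves for ordered slots. For a finite measure $\nu$ with a density on $[0,1]$, write
\[ N(t)=\int_t^1d\nu(\theta),\qquad F(t)=\int_t^1(1-\theta)\,d\nu(\theta). \]

\begin{lemma}\label{lem:cert}
Let $1\le\kappa\le K$ and $c\ge N(0)$. Put $\sigma=c-N(0)$ and $\Gamma(\beta)=\sigma+\int_0^\beta\theta\,d\nu-\kappa\beta$. Suppose that:
\begin{enumerate}[label=(C\arabic*),itemsep=0pt,leftmargin=*]
\item $F(t)\ge1-Kt$ for all $t\in[0,1]$;
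\item $\Gamma(\beta)+\int_0^\pi\big[N(0)-N(\theta)+N(\beta)-(K-\kappa)\big]\,d\theta\ge0$ for all $0\le\pi\le\beta\le1$;
\item either $K=\kappa$, or the slots are ordered and $(1-t)N(t)\ge1-\kappa t$ for all $t\in[0,1]$.
\end{enumerate}
Then every coarse equilibrium satisfies $\E[\OPT]\le c\,\E[\SW]$.
\end{lemma}

\begin{proof}
Fix values, bids $b\le v$, and an optimal matching. Let $D_i=\int U_i\,d\nu$. We will show that
\begin{equation}\label{eq:point}
\sum_i(\sigma u_i+D_i)+c\sum_jp_j\ \ge\ \OPT.
\end{equation}
In equilibrium $\E[D_i]\le N(0)\E[u_i]$, so the left side has expectation at most $c\,\E[\SW]$, and the lemma follows.

Set $\lambda_1=\kappa$ and $\lambda_j=K$ for $j\ge2$. Consider a bidder $i$ who has slot $o$ in the optimal matching, and let $x=v_{i,o}$. Define $f(\theta)=0$ when $\theta x\le W_o$, and otherwise
\[ f(\theta)=\begin{cases}x-W_1&\text{if $o=1$ and $K>\kappa$,}\\ (1-\theta)x&\text{in all other cases.}\end{cases} \]
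By Lemma~\ref{lem:dev}(a)--(c), $U_i\ge f$. Moreover,
\begin{equation}\label{eq:floor}
\int f\,d\nu\ \ge\ x-\lambda_oW_o.
\end{equation}
This is trivial if $x\le W_o$, and otherwise follows from (C3) or (C1) with $t=W_o/x$. For a bidder left out of the optimal matching, take $f$, $x$ and $\lambda_oW_o$ to be $0$.

Now suppose that $i$ wins a slot $s$ with $W_s>0$. Let $V=v_{i,s}$, $\beta=W_s/V=b_i/v_i$ and $\pi=p_s/V$. We claim that
\begin{equation}\label{eq:extra}
U_i(\theta)\ \ge\ f(\theta)+(\theta-\pi)V\qquad\text{for }\pi<\theta\le\beta.
\end{equation}
By Lemma~\ref{lem:dev}(d), $U_i(\theta)\ge(1-\pi)V$, so it suffices to show $f(\theta)\le(1-\theta)V$. If $o=1$ and $K>\kappa$, then slot 1 is sold first, so $W_1\ge\beta x$ and $f(\theta)=0$. Otherwise the inequality is clear when $x\le V$. When $x>V$, bidder $i$ has a higher score in $o$ than in $s$, so $o$ was sold to someone else while $i$ was present. Again $W_o\ge\beta x$ and $f(\theta)=0$. This proves (\ref{eq:extra}).

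From (\ref{eq:floor}) and (\ref{eq:extra}),
\[ \sigma u_i+D_i+cp_s\ \ge\ x-\lambda_oW_o+V\Big[\sigma(1-\pi)+c\pi+\int_\pi^\beta(\theta-\pi)\,d\nu\Big]. \]
We have $\sigma(1-\pi)+c\pi=\sigma+\pi N(0)$ and
\[ \int_\pi^\beta(\theta-\pi)\,d\nu=\int_0^\beta\theta\,d\nu-\int_0^\pi\big[N(\theta)-N(\beta)\big]\,d\theta. \]
So (C2) says exactly that the factor multiplying $V$ is at least $\kappa\beta+(K-\kappa)\pi$. Therefore
\[ \sigma u_i+D_i+cp_s\ \ge\ x-\lambda_oW_o+\kappa W_s+(K-\kappa)p_s. \]
Every other bidder pays nothing and satisfies $\sigma u_i+D_i\ge x-\lambda_oW_o$. Summing over bidders, the left side of (\ref{eq:point}) is at least
\[ \OPT+(K-\kappa)\Big(\sum_jp_j-\sum_{j\ge2}W_j\Big). \]
If $K=\kappa$ we are done. If the slots are ordered, the winner of slot $j+1$ was present at the sale of slot $j$ with a score of at least $W_{j+1}$. So $p_j\ge W_{j+1}$, and we are done again.
\end{proof}

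\begin{proof}[Proof of the upper bound in Theorem~\ref{the:exact}]
Take $K=\kappa=1/T$ and $c=1+\kappa$, and let $\nu$ have density $\kappa/(1-\theta)$ on $[0,T]$ and $0$ elsewhere. Then $F(t)=\max\{1-\kappa t,0\}$, which gives (C1), and (C3) is immediate. By the definition of $T$,
\[ N(0)=-\kappa\ln(1-T)=1+\kappa\ln2,\qquad\text{so}\qquad \sigma=\kappa(1-\ln2)>0. \]
The integrand in (C2) is nonnegative, so it remains to check $\Gamma\ge0$. On $[0,T]$ we have
\[ \Gamma(\beta)=\kappa\big[1-\ln2-\ln(1-\beta)-2\beta\big], \]
a convex function whose minimum is $0$, at $\beta=1/2$. On $[T,1]$ we have $\Gamma(\beta)=c-F(0)-\kappa\beta=\kappa(1-\beta)\ge 0$.
\end{proof}

\subsection{A matching example}\label{sec:lower}

The function $\Gamma$ above vanishes at $\beta=1/2$ and at $\beta=1$. This suggests an example with two kinds of winners, some bidding half their value and some bidding all of it, and neither paying anything. To keep such bids in equilibrium we use a ladder.

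\begin{definition}[Ladder]
Let $L$ be a positive integer and $h=1/L$. A \emph{ladder} consists of slots $1,\ldots,L$ and bidders $Z_1,\ldots,Z_L$, where $Z_k$ has rate $1$ in slot $k$ and $0$ elsewhere. The ladder has \emph{floor} $t$ when each $Z_k$ has value $t+(L+1-k)h$ and bids this value.
\end{definition}

\begin{lemma}\label{lem:ladder}
Suppose the ladder has floor $t$, and every other bidder bids at most $t$ and has either rate $1$ in all ladder slots or rate $0$ in all of them.
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item Each $Z_k$ wins slot $k$ and cannot gain by changing his bid.
\item Let $i$ be another bidder, with value $1$ and rate $1$ in the ladder slots. If he changes his bid to $\theta>t+h$, his utility is at most $1-\min\{\theta,1\}+h$.
\item Call such a bidder \emph{blocked} if $W_j^{-i}\ge t$ whenever $\alpha_{i,j}>0$. A blocked bidder gets utility $0$ from any bid $\theta<t$, and the bound in (b) holds for all $\theta\ge t$.
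\end{enumerate}
\end{lemma}

\begin{proof}
(a) The bidders $Z_k$ outscore everyone else, so the ladder is sold to them first. Bidder $Z_k$ pays the highest score $r$ of any other bidder in slot $k$. Suppose he changes his bid and still wins slot $k$, the only slot he values. If $r>0$, the bidder with score $r$ is still present at that moment. Indeed, that bidder is outscored in the other ladder slots, and he cannot be given a slot outside the ladder while slot $k$ is unsold. So the price is still at least $r$.

(b) Let $k$ be the first index for which $Z_k$ bids less than $\theta$. This bid is at least $\min\{\theta,1\}-h$. No other score in slot $k$ reaches $\theta$, so $i$ wins a slot $j\le k$. He pays at least the bid of $Z_j$, which is at least that of $Z_k$.

(c) By Lemma~\ref{lem:dev}(b), every slot of value to $i$ costs at least $t$, and he cannot win one with a bid below $t$. For $t\le\theta\le t+h$ his utility is at most $\max\{1-t,0\}\le1-\min\{\theta,1\}+h$.
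\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{the:exact}]
Let $w=1-T$, so that $w<1/4$. Let $\eta\le1/4$ be the reciprocal of an integer, and take a ladder with $h=\eta^2$. After it come $G$ groups of four slots each. For each ordered pair $(j,k)$ of distinct slots in a group there are two bidders, $X_{jk}$ and $Y_{jk}$. Both have rate $1$ in slot $j$ and rate $1-\eta$ in slot $k$. Bidder $X_{jk}$ also has rate $1$ in every ladder slot. All other rates are $0$.

To draw values and bids, first label the slots of each group $a,b,c,d$ in a uniformly random order. Then draw a state and a floor $t$ with probability proportional to the weights in Table~\ref{tab:tight}. The same state and floor apply to all groups.

\begin{table}[h]\centering
\begin{tabular}{c|l|c|c|c}
state & weight and floor & value $1$, bid $0$ & value $1$, bid $t$ & value $t$, bid $t$\\ \hline
I & weight $w$; $t$ uniform on $[\frac12,\frac12+\eta]$ & $X_{ab},X_{ba}$ & $X_{ac},X_{bd}$ & \\
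II & density $w/(1-t)^2$ on $[\frac12,T]$ & $X_{ab},X_{ba}$ & & $Y_{ac},Y_{bd}$\\
III & weight $4\eta$; $t=\frac14$ & & $X_{ac},X_{bd}$ &
\end{tabular}
\caption{\label{tab:tight} The tight example. The ladder has floor $t$, and all other unlisted bidders have value and bid $0$. State II has total weight $1-2w$.}
\end{table}

In every state, the two bidders of a group who bid $t$ win slots $a$ and $b$ at price $0$. Those with value 1 and bid 0 are blocked.

\emph{Equilibrium.} The ladder bidders cannot gain, by Lemma~\ref{lem:ladder}(a). A bidder with value $0$ cannot gain either, and each $Y$ bidder with positive value already gets his best slot for free.

Now fix an $X$ bidder. The random labeling puts him in the pair $\{X_{ab},X_{ba}\}$ with probability $1/6$, and in the pair $\{X_{ac},X_{bd}\}$ with probability $1/6$. Up to a common factor, we may therefore compute his expected utility by adding over these two roles and integrating against the weights. On this scale he earns $w+4\eta$.

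Suppose he bids $\theta$ whenever his value is 1. If $\theta<1/2$, he gets $0$ when blocked and at most $1$ otherwise, so he does not gain. For $\theta>1$ the bounds of Lemma~\ref{lem:ladder} are the same as for $\theta=1$. So let $\theta\in[1/2,1]$.
\begin{itemize}[itemsep=0pt]
\item In state I, the two roles together yield at most $1$ if $\theta<t$, and at most $2(1-\theta+h)$ if $\theta>t+h$. In either case this is at most $2(1-\theta)+2\eta$. The remaining case $t\le\theta\le t+h$ has conditional probability at most $h/\eta=\eta$ and yields at most $2$. The contribution is at most $w[2(1-\theta)+4\eta]\le2w(1-\theta)+\eta$.
\item In state II, the floors $t\le\theta$ have weight $w/(1-\min\{\theta,T\})-2w\le1$, and each yields at most $1-\theta+h$. The contribution is at most $w-2w(1-\theta)+h$.
\item In state III we have $\theta>t+h$, so the contribution is at most $4\eta(\frac12+h)$.
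\end{itemize}
The total is at most $w+3\eta+\eta^2+4\eta^3<w+4\eta$. Hence the distribution is a coarse equilibrium.

\emph{Welfare.} Since $\ln(2w)=-T$,
\[ S:=\int_{1/2}^T\frac{wt}{(1-t)^2}\,dt=1-2w+w\ln(2w)=T^2+T-1. \]
Divide the weighted welfare by $2G$ and let $G\to\infty$. The ladder contributes at most $2L$ in any state, so its share vanishes, and the limit is $w+S+4\eta=T^2+4\eta$.

One could instead give $a$ and $b$ to the blocked bidders and move the winners to $c$ and $d$. On the same scale, the optimal welfare is thus at least
\[ (1-\eta)\big[2w+(1-2w)+S\big]=(1-\eta)(T^2+T). \]
The ratio of these two expressions tends to $1+1/T$ as $\eta\to0$.
\end{proof}

\subsection{Bayes-Nash equilibria}

In the example above, an $X$ bidder's bid depends on the state and not just on his value, so it is not a Bayes-Nash equilibrium. Most of the loss survives without this dependence.

\begin{proposition}\label{prop:bne}
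With arbitrary click-through-rates and correlated values, there is a pure Bayes-Nash equilibrium without overbidding in which $\E[\OPT]>2.188\,\E[\SW]$.
\end{proposition}

\begin{proof}
Take a ladder with $L\ge20$, followed by $G$ groups of two slots. Each group has a bidder $X$ with rate $1$ in the ladder and in the group's first slot, and a bidder $Y$ with rates $1$ and $1-h$ in the group's two slots. Other rates are $0$. Every $X$ has value $1$ and bids $h^2$. Every $Y$ bids his value.

Let $a=0.16$, and draw $\tau\in[0,1-a]$ with $\Pr[\tau\le s]=a/(1-s)$. If $\tau=0$, the floor is $h^2$ and every $Y$ has value $0$. Otherwise the floor is $t=\tau+3h$, every $Y$ has value $t$, and every $X$ is blocked.

When $\tau>0$, bidder $Y$ wins the first slot of his group at price $h^2$. He cannot get it for less, by Lemma~\ref{lem:dev}(b), and the second slot is worth only $(1-h)t\le t-h^2$. The ladder bidders are covered by Lemma~\ref{lem:ladder}(a).

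Bidder $X$ wins for free when $\tau=0$, so he earns $a$. A bid $\theta\le3h$ earns nothing when $\tau>0$, and so is no better. By Lemma~\ref{lem:ladder}, a bid $\theta\in(3h,1]$ earns at most
\[ (1-\theta+h)\Pr[\tau\le\theta-3h]\ \le\ a\,\frac{1-\theta+h}{1-\theta+3h}\ <\ a, \]
and a bid above $1$ earns at most $h<a$. So this is an equilibrium.

Let $G\to\infty$ and then $L\to\infty$. Welfare per group tends to $a+\E[\tau]$, and the optimum per group is at least $1+\E[\tau]$ in the limit. Since $\E[\tau]=1-a+a\ln a$, the ratio of these is $2.1884\ldots$.
\end{proof}

\section{Ordered slots}\label{sec:ord}

We now turn to the setting of \citet{cw}, in which the slots are sold from best to worst.

\subsection{Where the factor 2 survives}

Their bound extends to many slots, and it also extends to uncertain values, provided we make only one of these changes. Both arguments are routine. Their example shows that both bounds are tight.

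\begin{proposition}\label{prop:two}
Without overbidding, the price of anarchy is at most $2$ for (i) pure equilibria under complete information, with any number of slots, and (ii) coarse equilibria with two ordered slots.
\end{proposition}

\begin{proof}
(i) Let $o$ be the optimal slot of $i$. Then $u_i\ge v_{i,o}-W_o$. This is trivial if $v_{i,o}\le W_o$, and otherwise follows by letting $\theta$ decrease to $W_o/v_{i,o}$ in Lemma~\ref{lem:dev}(c). Summing gives $\SW\ge\OPT-\SW$.

(ii) Let $k$ win slot 1. Then $U_k(1)+p_1=v_{k,1}\ge W_1$, and $U_i(1)\ge\max\{v_{i,1}-W_1,0\}$ for $i\ne k$. Whether or not $k$ is one of the optimal winners, it follows that $\sum_iU_i(1)+p_1\ge\OPT-W_1$. Taking expectations gives $\E[\SW]\ge\E[\OPT]-\E[\SW]$.
\end{proof}

\subsection{Where it fails}

The examples of Section~\ref{sec:arb} cannot be reproduced with ordered slots. They have many high bidders who pay almost nothing, whereas now $p_j\ge W_{j+1}$. We instead combine two situations that a bidder cannot tell apart. In a \emph{duel} he faces one rival for the top slot and would like to bid high. In a \emph{crowd} he faces a ladder, which makes high bids costly. We choose the odds so that no bid improves on one that is nearly zero.

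\begin{theorem}[The factor 2 does not extend]\label{the:bne}
There are ordered click-through-rates and a correlated distribution of values for which the auction has a pure Bayes-Nash equilibrium, without overbidding, with $\E[\OPT]>2.06\,\E[\SW]$.
\end{theorem}

\begin{proof}
Let $L>50$ and $h=1/L$, and number the slots $0,1,\ldots,L+G$. Table~\ref{tab:ord} lists the bidders. Each state has a parameter $\tau$, and we put $t=0$ if $\tau=0$ and $t=\tau+3h$ otherwise. States have probability proportional to the following weights.
\begin{itemize}[itemsep=0pt]
\item The crowd states have total weight $1/h$. Among them, $\tau\in[0,0.4]$ has distribution function $M(s)=0.6/(1-\min\{s,0.4\})$, with an atom of $0.6$ at zero.
\item For each $i\le G$, the duels of $X_i$ have density $1/(1-\tau)$ on $\tau\in[0.4,0.94]$.
\end{itemize}
Bidder $X_i$ bids $h^2/i$ when his value is 1. In all other cases bidders bid their values.

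\begin{table}[h]\centering
\begin{tabular}{l|l|c|c}
bidder & nonzero rates & value in a crowd & value in a duel\\ \hline
$X_i$, $1\le i\le G$ & $1$ in slot $0$; $h$ in slots $1,\ldots,L+i$ & $1$ & $1$ in his own, else $0$\\
$A$ & $1$ in slot $0$; $1-h$ in slot $1$ & $0$ & $t$\\
$Z_0$ & $1$ in slot $0$ & $2$ & $0$\\
$Z_k$, $1\le k\le L$ & $h$ in slots $0,\ldots,k$ & $t+(L+1-k)h$ & $0$\\
$Y_1,\ldots,Y_{G+1}$ & $h$ in every slot & $t$ & $0$
\end{tabular}
\caption{\label{tab:ord} An example with ordered slots in which more than half of the welfare is lost.}
\end{table}

In a crowd, $Z_k$ wins slot $k$ for $k=0,\ldots,L$. If $\tau>0$, the last $G$ slots go to $Y$ bidders. If $\tau=0$, then $X_i$ wins slot $L+i$ and has utility at least $h(1-h^2)$. In a duel of $X_i$, bidder $A$ wins slot $0$ at price $h^2/i$, and $X_i$ wins slot 1 for free.

\emph{Equilibrium.} We use Lemma~\ref{lem:dev}(b) throughout. The bidders other than the $X_i$ are best-responding in every state:
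\begin{itemize}[itemsep=0pt]
\item For $Z_k$, earlier slots cost more than they are worth, later ones are worthless, and the price of slot $k$ does not depend on his bid.
\item For a $Y$ bidder, every slot costs at least what it is worth.
\item For $A$ in a duel, slot 1 is worth $(1-h)t\le t-h^2$.
\end{itemize}

Now let $X_i$ have value $1$ and bid $\theta$. In the crowd with $\tau=0$ no bid helps him. Slot $0$ costs $2$, slots $1,\ldots,L+i$ each cost at least what he now pays, and later slots are worthless. In every other state $t>3h$, and no bid below $t$ helps him. So we may assume $\theta>3h$. Put $s=\min\{\theta,1\}-3h$. Since $1-3h>0.94$, we have $t\le\theta$ exactly when $\tau\le s$.

In a crowd with $\tau>s$ he earns $0$. In a crowd with $\tau\le s$, any slot of value that he wins costs at least $\min\{\theta,1\}-h$ per click. To see this when $\theta>t+h$, note that he is served no later than the first slot $k\ge1$ for which $Z_k$ bids less than $\theta$. When $\theta\le t+h$, every such slot costs at least $t$ per click. His utility is therefore at most $h(1-s-2h)$.

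In his duels he gains nothing if $\tau>s$, and at most $1-\tau$ otherwise. His total weighted gain is thus at most
\[ (1-s-2h)M(s)-0.6(1-h^2)+\max\{s-0.4,\,0\}. \]
Since $(1-s)M(s)+\max\{s-0.4,0\}=0.6$ and $M(s)\ge0.6$, this is at most $0.6(h^2-2h)<0$.

\emph{Welfare.} Divide the weighted welfare by $G$, let $G\to\infty$, and then let $L\to\infty$. The share of the $Z$ bidders vanishes. The crowds contribute $0.6+\int\tau\,dM=1+0.6\ln0.6$ in equilibrium. They contribute at least $1$ to the optimum, since every $X_i$ can be given slot $L+i$. A duel has welfare $t+h$, against $1+(1-h)t$ if the two bidders swap slots. In the limit the ratio is at least
\[ \frac{1+\int_{0.4}^{0.94}\frac{1+\tau}{1-\tau}\,d\tau}{1+0.6\ln0.6+\int_{0.4}^{0.94}\frac{\tau}{1-\tau}\,d\tau}
=\frac{0.46+2\ln10}{0.46+\ln10+0.6\ln0.6}=2.062\ldots\qedhere \]
\end{proof}

\subsection{The benefit of a common order}

Theorem~\ref{the:bne} is within ten percent of the worst case. The following bound also shows, with Theorem~\ref{the:exact}, that a common ranking of the slots strictly improves the guarantee for coarse equilibria.

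\begin{theorem}[Guarantee for ordered slots]\label{the:ord}
With ordered slots and no overbidding, every coarse equilibrium, and hence every Bayes-Nash equilibrium, satisfies $\E[\OPT]\le\frac94\,\E[\SW]$.
\end{theorem}

\begin{sketch}
Apply Lemma~\ref{lem:cert} with $c=9/4$, $\kappa=11/9$ and $K=3/2$. The measure $\nu$ has density $K/(1-\theta)$ on $[0,21/40]$, which protects a bidder in a crowd. It has density $(\kappa-1)/(1-\theta)^2$ on $(21/40,\,9/11]$, which protects him in a duel. The Appendix verifies (C1)--(C3).
\end{sketch}

\section{Conclusion}

The two-slot guarantee of \citet{cw} survives many slots, and it survives uncertainty, but it does not survive both. The damage is limited, however. Without overbidding, every coarse equilibrium retains at least $4/9$ of the optimal welfare when slots are ordered. With no structure on the click-through-rates at all, the worst-case fraction is exactly $T/(1+T)\approx0.434$. Several questions remain:
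\begin{itemize}[itemsep=0pt]
\item What is the exact constant for ordered slots, and what is it for Bayes-Nash equilibria with arbitrary rates?
\item Does the factor 2 hold for any number of slots when values are independent?
\item Can a different order of sale neutralize ladders and improve on $1+1/T$?
\end{itemize}

\section*{Appendix}

\subsection*{Proofs for Section \ref{sec:pre}}

\begin{proof}[Proof of Lemma~\ref{lem:dev}]
List all bidder-slot pairs by decreasing score, resolving ties as the auction does. The allocation results from scanning this list and accepting a pair whenever both of its members are still free. Whatever $i$ bids, the scan accepts the same pairs as the scan without $i$ until $i$ is served.

(a) This is the usual comparison of greedy matchings. Run the scans with and without $i$ side by side. We claim that two statements hold at every point:
\begin{itemize}[itemsep=0pt]
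\item every bidder who is free without $i$ is free with $i$;
\item every slot that is free with $i$ is free without $i$.
\end{itemize}
The first could fail only when the scan with $i$ accepts a pair $(k,j)$ whose bidder is free in both scans. But then $j$ is free in both, so both accept the pair. The second could fail only when the scan without $i$ accepts a pair $(k,j)$ whose slot is free in both scans. But then $k$ is free in both, so again both accept it. Hence a slot that is sold without $i$ is sold at least as early in the list with $i$, and so at a score at least as high.

(b) Suppose $i$ wins $j$. The bidder who would win $j$ without $i$, if there is one, has not yet been served. So the price is at least $W_j^{-i}$. It is at most the score of $i$, which is the highest remaining score. With ordered slots, the other bidders present are exactly those who would compete for $j$ without $i$, so the price equals $W_j^{-i}$. For the same reason, if $i$ is still present at slot $k$ and his score exceeds $W_k^{-i}$, he wins it.

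(c) Nonnegativity follows from (b). Suppose $\theta v_{i,j}>W_j\ge W_j^{-i}$. If $i$ is still free when the scan reaches $(i,j)$, then so is $j$. Hence he wins a slot $k$ with $v_{i,k}\ge v_{i,j}$, and he pays at most $\theta v_{i,k}$.

(d) The new bid is positive and at most $b_i$. So the pairs of $i$ move down the list, or stay in place, and keep their relative order. The sales that preceded the sale of $s$ are unchanged. After them, $(i,s)$ is the first available pair of $i$, and every other remaining score in slot $s$ is at most $p_s<\theta v_{i,s}$. So $i$ still wins $s$, at a price of at most $p_s$.
\end{proof}

\subsection*{Proofs for Section \ref{sec:ord}}

\begin{proof}[Proof of Theorem~\ref{the:ord}]
Let $c=9/4$, $\kappa=11/9$, $K=3/2$, $t_1=21/40$ and $t_2=9/11=1/\kappa$. Let $\nu$ have density
\[ \rho(\theta)=\begin{cases}\dfrac{3}{2(1-\theta)}&0\le\theta\le t_1,\\[2ex] \dfrac{2}{9(1-\theta)^2}&t_1<\theta\le t_2,\\[2ex] 0&\theta>t_2.\end{cases} \]
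For $t\in[t_1,t_2]$,
\[ N(t)=\frac{11}9-\frac{2}{9(1-t)},\qquad F(t)=\frac29\ln\frac{11(1-t)}2, \]
and for $t\le t_1$,
\[ N(t)=N(t_1)+\frac32\ln\frac{1-t}{1-t_1},\qquad F(t)=F(t_1)+\frac32(t_1-t). \]
In particular $N(0)=1.8710\ldots<c$ and $F(0)=1.0009\ldots$.

\emph{Condition (C1).} We have $(1-\theta)\rho(\theta)\le K$ everywhere. Hence $F(t)\ge F(0)-Kt\ge1-Kt$.

\emph{Condition (C3).} On $[t_1,t_2]$ we have $(1-t)N(t)=1-\kappa t$. The required inequality holds below $t_1$ because $\rho(\theta)\ge2/(9(1-\theta)^2)$ there. Above $t_2$ its right side is negative.

\emph{Condition (C2).} Since $\int_\beta^1\theta\,d\nu=N(\beta)-F(\beta)$, we can write
\[ \Gamma(\beta)=c-F(0)-N(\beta)+F(\beta)-\kappa\beta,\qquad \Gamma'(\beta)=\beta\rho(\beta)-\kappa. \]
Thus $\Gamma$ is convex on $[0,t_1]$, with its minimum there at $22/49$. It is convex on $[t_1,t_2]$, with its minimum there at $(12-\sqrt{23})/11=0.6549\ldots$. It is decreasing on $[t_2,1]$. The formulas above give
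\[ \Gamma\Big(\frac{22}{49}\Big)>0.050,\qquad \Gamma\Big(\frac{12-\sqrt{23}}{11}\Big)>0.012,\qquad \Gamma\Big(\frac34\Big)>0.069,\qquad \Gamma(1)>0.026. \]
So $\Gamma>0$ on $[0,1]$, and $\Gamma>0.026$ on $[3/4,1]$.

If $\beta\le3/4$, then $N(\beta)\ge1/3>5/18=K-\kappa$. The integrand in (C2) is then positive, and (C2) holds.

Now let $\beta>3/4$. We have $N(0)-N(\theta)\ge K\min\{\theta,t_1\}$ and $Kt_1>K-\kappa$. So the integral in (C2) is at least
\[ \int_0^{(K-\kappa)/K}\big[K\theta-(K-\kappa)\big]\,d\theta=-\frac{(K-\kappa)^2}{2K}=-\frac{25}{972}>-0.026, \]
and (C2) holds again. The theorem follows from Lemma~\ref{lem:cert}.
\end{proof}

\end{document}
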